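\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bS}{\mathbf S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}

\title{Global Guarantees for Asynchronous Stochastic Proximal Methods\\ on Non-negative PCA with Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

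\begin{document}
\maketitle

\begin{abstract}
On nonconvex problems, the theory of asynchronous proximal stochastic gradient descent (Asyn-ProxSGD) concerns stationary points. The method is tested, however, by its suboptimality on non-negative principal component analysis (NN-PCA), which is NP-hard. We prove guarantees on suboptimality that hold for \emph{every} data matrix once the sign of each feature is flipped at random. For almost every matrix, the expected number of local maxima in dimension $d$ is exactly $2-2^{1-d}$. With small random linear perturbations, any constant batch size and any bounded delay, Asyn-ProxSGD reaches a target value in polynomial time with probability nearly $1/2$ or more, conditionally on the target being attainable. This holds for all targets outside a set of small measure, even those attainable with exponentially small probability. Restarts give an additive polynomial-time approximation scheme for all but an arbitrarily small fraction of the sign patterns of every matrix. Finally, for $n=\Theta(d)$ samples with i.i.d.\ symmetric entries, the method is nearly globally optimal after a constant number of passes over the data, with linear speedup for up to $\Theta(n)$ workers.
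\end{abstract}

\section{Introduction}

Large learning problems are often solved by workers that compute stochastic gradients without waiting for one another. For smooth nonconvex objectives, this gives a speedup linear in the number of workers \citep{lian}. Constraints and nonsmooth regularizers require a proximal step. \citet{zhu} proposed the resulting method, Asyn-ProxSGD, with the aim of retaining linear speedup at a constant batch size and without variance reduction.

Following \citet{reddi}, they tested it on NN-PCA:
\begin{equation}\label{eq:nnpca}
\OPT:=\max\{x^\top Ax:\ x\in\R^d,\ x\ge0,\ \norm x=1\},\qquad A=\frac1n\sum_{i=1}^n z_iz_i^\top .
\end{equation}
Their analysis measures stationarity, whereas their experiments measure suboptimality. In the worst case the two are far apart. Problem \eqref{eq:nnpca} contains copositivity testing, the source of the hardness of recognizing constrained local minima \citep{murty}. It is NP-hard even up to a constant additive error when $0\preceq A\preceq I$ \citep{bassirian}. It is thus natural to ask on which instances the method actually solves the problem.

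Existing global guarantees use special structure, such as low rank, a strong planted signal or Gaussian noise. The closest is due to \citet{montanari}, who solve Gaussian instances asymptotically by approximate message passing.

In this paper, the data may be chosen by an adversary. We only assume that each of the $d$ features is then multiplied by an independent random sign. This preserves the magnitude of every entry of $A$ and the spectrum of every principal submatrix. Our contributions are the following.
\begin{itemize}
\item We compute the average landscape exactly. There are fewer than two local maxima on average. Up to a factor of two, $\OPT$ has the same upper tail as the top eigenvalue of a random principal submatrix (Theorem~\ref{thm:land}).
\item We prove that perturbed Asyn-ProxSGD attains the tail of that eigenvalue in polynomial time (Theorem~\ref{thm:main}). It therefore solves essentially half or more of the solvable instances, however rare they are (Corollary~\ref{cor:half}).
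\item When the random submatrix has a positive fraction of its eigenvalues above the target, the iteration bound has no explicit dependence on $d$ (Theorem~\ref{thm:free}). For i.i.d.\ data, this gives near-global optimality with delays as long as a constant fraction of the whole run (Corollary~\ref{cor:iid}).
\item With restarts, projected gradient methods achieve any fixed additive error in polynomial time, on all but any fixed fraction of the sign patterns of every matrix (Theorem~\ref{thm:ptas}).
\end{itemize}

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm\cdot_4$ for the $\ell_4$ norm. Inequalities, minima and positive parts of vectors are taken coordinatewise. For $S\subseteq[d]$, the vector $x_S$ is the restriction of $x$ to $S$, padded with zeros when necessary, and $A_S$ is the principal submatrix. The symbol $\poly$ denotes a polynomial with absolute coefficients.

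\subsection{NN-PCA as a Stochastic Optimization Problem}

We scale the data so that $0\preceq A\preceq I$. Let $C=\{x\ge0:\norm x\le1\}$, with indicator function $I_C$ and projection $\Pi_C(y)=y_+/\max\{1,\norm{y_+}\}$. NN-PCA amounts to minimizing $f+I_C$, where $f(x)=-\frac12x^\top Ax$. A uniformly random index $\xi$ gives the stochastic gradient $G(x;\xi)=-\ip{z_\xi,x}z_\xi$.

\subsection{Random Signs and Random Submatrices}

\begin{definition}[Random signs]
Fix any matrix $0\preceq A_0\preceq I$. The instance is $A=\diag(s)A_0\diag(s)$, where $s$ is uniform on $\{\pm1\}^d$.
\end{definition}

Every distribution that is invariant under sign flips of the features is a mixture of such models.

Let $\Lambda(S)$ be the largest eigenvalue of $A_S$, with $\Lambda(\emptyset)=0$. It is nondecreasing in $S$. Let $\nu_t(S)$ be the number of eigenvalues of $A_S$ that are at least $t$. Neither quantity depends on $s$. For a uniformly random subset $\bS\subseteq[d]$ and $t>0$, define
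\[
p(t)=\Pr(\Lambda(\bS)\ge t),\qquad \bar\nu(t)=\frac1d\,\E\,\nu_t(\bS).
\]

\section{Asynchronous Proximal Gradient Descent with Random Tilts}

Given a target $t\in(0,1]$, we run Asyn-ProxSGD with the convex regularizer
\[
h(x)=I_C(x)+\tfrac t2\norm x^2-\ip{b+\rho g,x}.
\]
The small Gaussian vector $b$ is drawn once. The smaller tilt $\rho g$ is redrawn in every epoch. The update in Algorithm~\ref{alg} is exactly the proximal gradient step for $h$ with step size $\eta/(1-\eta t)$. Blocks and epochs are counters on the server and require no synchronization of the workers.

\begin{algorithm}[ht]
\caption{Asyn-ProxSGD with target $t$}\label{alg}
\textbf{Server}, with parameters $\beta,\rho,\eta,B,H$:
\begin{algorithmic}[1]
\State Draw $b\sim\mathsf N(0,\beta^2I/d)$ and set $x\gets0$.
\For{each of $\rho^{-2}$ epochs}
 \State Draw a fresh $g$ uniformly from $\{\pm d^{-1/2}\}^d$.
 \For{each of $H$ blocks}
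  \For{each of $B$ updates}
   \State Let $\tilde G$ be the average of the next $N$ sample gradients received.
   \State $x\gets\Pi_C\big(x-\eta(\tilde G+tx-b-\rho g)\big)$.
  \EndFor
  \State If $\norm x\ge1/2$, stop and return $x/\norm x$.
 \EndFor
\EndFor
\State Return the first coordinate vector.
\end{algorithmic}
\textbf{Each worker} repeatedly pulls $x$, draws $\xi$ and pushes $G(x;\xi)$.
\end{algorithm}

To see the idea, put
\begin{equation}\label{eq:q}
M=tI-A,\qquad q(x)=\tfrac12x^\top Mx-\ip{b,x},
\end{equation}
and note that $\norm M\le1$. The algorithm approximately descends $q$ from $q(0)=0$. If it gets far from the origin, its Rayleigh quotient must be about $t$ or larger. A local minimum of $q$ on the orthant could stop it. Such a minimum, with support $S$, requires $\Lambda(S)\le t$. Moreover, each support generically gives a stationary point for exactly one sign pattern. The expected number of local minima is therefore $1-p(t)$, so with probability at least $p(t)$ there are none. Our analysis makes this count robust enough to control approximate stationary points, saddle points, noise and delays.

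\section{Convergence Analysis}

From the server's perspective, update $k$ uses
\[
\tilde G^k=\frac1N\sum_{i=1}^N G(x^{k-\tau(k,i)};\xi_{k,i}).
\]

\subsection{Assumptions and Metrics}

\begin{assumption}[Stochastic gradients]\label{a:noise}
For all $x\in C$, we have $\E G(x;\xi)=-Ax$ and $\E\norm{G(x;\xi)+Ax}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Delays and independence]\label{a:delay}
The delays satisfy $0\le\tau(k,i)\le\min\{T,k\}$ and may depend on the past. Given the history and the delays of update $k$, the samples $\xi_{k,1},\dots,\xi_{k,N}$ are independent copies of $\xi$.
\end{assumption}

Both assumptions are in force throughout. For a finite data set, one can take $\sigma^2=\max_i\norm{z_i}^2\le n$.

We run Algorithm~\ref{alg} for each target in a uniform grid. Let $K$ be the total number of updates in these runs. Our metric is the largest value $V=x^\top Ax$ among the returned vectors, so that $0\le V\le\OPT$. Comparing the returned vectors takes one further pass over the data per target. Probabilities are over the signs and the algorithm. The parameters and the grid are specified in the appendix and do not depend on $A_0$.

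\subsection{Theoretical Results}

We begin with the landscape.

\begin{theorem}\label{thm:land}
For every $A_0$ and every $t>0$,
\begin{equation}\label{eq:sandwich}
p(t)\le\Pr(\OPT\ge t)\le2p(t).
\end{equation}
For Lebesgue-almost every $A_0$, problem \eqref{eq:nnpca} has in expectation exactly $d$ KKT points and exactly $2-2^{1-d}$ local maxima.
\end{theorem}

Our main theorem makes the lower bound in \eqref{eq:sandwich} algorithmic. The loss in probability is multiplicative.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, $N\ge1$ and $T\ge0$. There are parameters with
\begin{equation}\label{eq:K}
K\le\poly(d,1/\epsilon,1/\delta)\,\big(1+T+\sigma^2/N\big)
\end{equation}
such that, for every $A_0$ and every $t>0$,
\[
\Pr(V\ge t-\epsilon)\ \ge\ (1-\delta)\,p(t)\ \ge\ \frac{1-\delta}{2}\,\Pr(\OPT\ge t).
\]
\end{theorem}

\begin{corollary}\label{cor:half}
With a budget of the form \eqref{eq:K}, the following hold for every $A_0$.
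\begin{enumerate}
\item[(a)] For all $t\in(0,\norm{A_0}]$ outside a set of Lebesgue measure at most $\epsilon$,
\[
\Pr(V\ge t\mid\OPT\ge t)\ge\tfrac12-\delta .
\]
\item[(b)] $\E[\OPT-V]\le\sqrt{\Var\,\Lambda(\bS)}+\epsilon+\delta$, and $\Var\,\Lambda(\bS)\le4\max_jA_{jj}$.
\end{enumerate}
\end{corollary}

The dependence on $d$ disappears when many eigenvalues lie above the target.

\begin{theorem}\label{thm:free}
Let $\epsilon,\delta,\kappa\in(0,1)$. There are parameters with
\[
K\le\poly(1/\epsilon,1/\delta,1/\kappa)\,\big(1+T+\sigma^2/N\big)
\]
such that, for every $A_0$ and every $t$ with $\bar\nu(t)\ge2\kappa$,
\[
\Pr(V\ge t-\epsilon)\ge1-\delta-2\exp(-c\,\epsilon^{12}\kappa^8d),
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:iid}
Let the entries of $z_1,\dots,z_n$ be i.i.d.\ from a fixed symmetric law with variance one and finite fourth moment, and let $d/n\to\phi\in(0,\infty)$. In the original units, $\OPT\to(1+\sqrt{\phi/2})^2$ in probability. Moreover, with
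\[
K\le c_\phi\,\poly(1/\epsilon,1/\delta)\,\big(1+T+n/N\big),
\]
where $c_\phi$ depends only on $\phi$, we have $V\ge\OPT-\epsilon$ with probability at least $1-\delta-o(1)$.
\end{corollary}

For a general matrix, the variance in Corollary~\ref{cor:half}(b) need not be small. We remove it by restarting with a bounded number of coordinates held fixed.

\begin{theorem}\label{thm:ptas}
For every fixed $\epsilon,\delta\in(0,1)$, there is a randomized algorithm with running time polynomial in $d$ and the following guarantee. For every $A_0$, given $A$, it returns a unit vector $x\ge0$ such that
\[
\Pr(x^\top Ax\ge\OPT-\epsilon)\ge1-\delta .
\]
The algorithm takes the best of polynomially many runs of projected gradient descent.
\end{theorem}

\begin{remark}[Linear speedup]
Take $N=1$ and $m$ equally fast workers, so that $T=O(m)$ and the gradient computations take time $K/m$. For fixed accuracy, Corollary~\ref{cor:iid} bounds this time by $O(1+n/m)$. The bound improves linearly up to $m=\Theta(n)$, where the delay is of the same order as $K$.
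\end{remark}

\begin{remark}[Rare instances and copositivity]
The event conditioned on in Corollary~\ref{cor:half}(a) can have probability as small as $2^{1-d}$. The result thus covers signs drawn uniformly among those for which an unusually strong non-negative component exists. All the results extend to indefinite symmetric matrices by shifting and scaling. In particular, they apply to the search for a vector that violates copositivity.
\end{remark}

\begin{remark}[Relation to the stationarity analysis]
We do not use Theorem~1 of \citet{zhu}, which fails as stated. Take $f(x)=x$, $h=I_{[0,\infty)}$, $N=1$, $T=0$, and stochastic gradients $1\pm2$ with equal probabilities. After every step, $x\ge\eta$ with probability at least $1/2$, and there the gradient mapping with step $\eta$ equals $1$. Its mean square therefore cannot tend to zero. Similar examples appear in \citet{gao} and \citet{zheng}.
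\end{remark}

\section{Related Work}

\citet{davis} proved that ProxSGD converges with a constant batch size when stationarity is measured through the Moreau envelope. \citet{xu} extended this to delays of order $K^{1/4}$, and \citet{gao} used momentum to obtain a stronger stationarity measure. These results cover general objectives and do not bound suboptimality. We borrow from \citet{jin} the strategy of perturbing the dynamics and showing that a trajectory which does not descend must stay localized. Random linear terms were used to obtain strict complementarity by \citet{lu}.

For NN-PCA, \citet{montanari} found the limit in Corollary~\ref{cor:iid} for Gaussian data and attained it by message passing. Their method has a better dependence on accuracy than ours and also treats a planted spike. The analysis of message passing has been extended to randomly signed matrices under delocalization and near-orthogonality conditions \citep{dudeja}. Theorems~\ref{thm:land}, \ref{thm:main} and \ref{thm:ptas} need no such conditions. Other positive results concern projected power iterations with a strong signal \citep{deshpande}, low-rank matrices \citep{asteris,han}, and non-negative rank-one recovery \citep{fattahi}. On the negative side, non-negativity can create spurious minima in low-rank recovery \citep{zhang}. \citet{bandeira} give evidence that certifying an upper bound on $\OPT$ below the spectral bound is hard even for Gaussian matrices. Our algorithms find solutions without certifying their optimality.

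The random-sign model comes from the average-case analysis of pivoting methods \citep{adler,todd}. So does the observation that a complementary basis is feasible for exactly one sign pattern, which is Lemma~\ref{lem:count}(c) below. Our extension to approximate solutions rests on the theory of orthants met by a convex set \citep{lawrence}. Landscapes with a bounded expected number of critical points have been studied in Gaussian models under the name of topology trivialization \citep{fyodorov}.

\section{Concluding Remarks}

One random sign per feature is enough to give local methods global guarantees on NN-PCA. A constant batch size suffices, and the delay and the noise enter the iteration bound additively.

The bounds are not tuned for practice. The polynomials have high degree, and the exponent in Theorem~\ref{thm:ptas} grows like a tower in $1/\epsilon$. We do not know whether a fully polynomial scheme exists, or whether the tilts can be omitted. The model also does not include a prescribed non-negative spike, or entrywise non-negative data such as those used by \citet{zhu}. In the latter case, NN-PCA reduces to PCA by the Perron--Frobenius theorem.

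\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[cf.\ \citealp{lawrence}]\label{lem:orthants}
The number of closed orthants that meet a convex set $\Omega\subseteq\R^d$ equals the number of sets $J\subseteq[d]$ for which $\Omega$ contains a point $y$ with $y_J=0$.
\end{lemma}
\begin{proof}
Let $n_k(\Omega)$ count the $s\in\{\pm1\}^k$ for which some $y\in\Omega$ has $s_iy_i\ge0$ for all $i\le k$. A feasible pattern of length $k-1$ has at least one feasible extension. By convexity, it has two exactly when it is feasible for $\Omega\cap\{y_k=0\}$. Hence $n_k(\Omega)=n_{k-1}(\Omega)+n_{k-1}(\Omega\cap\{y_k=0\})$. Iterate down to $n_0$, the indicator of being nonempty.
\end{proof}

\begin{lemma}[cf.\ \citealp{lindley}]\label{lem:lindley}
Let $y_{k+1}=(y_k+a_k)_+$ and $y'_{k+1}=(y'_k+a'_k)_+$ be scalar recursions with $y_0=y_0'\ge0$. Then
\[
|y_m-y'_m|\le\max_{0\le l\le m}\Big|\sum_{l\le k<m}(a_k-a_k')\Big|.
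\]
If $a'_k=a$ for all $k$, then $y'_m=(y_0+ma)_+$.
\end{lemma}
\begin{proof}
By induction, $y_m=\max\{y_0+\sum_{k<m}a_k,\ \max_{1\le l\le m}\sum_{l\le k<m}a_k\}$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:rad}
Let $g$ be uniform on $\{\pm d^{-1/2}\}^d$. Every $d\times d$ matrix $F$ satisfies $\E\norm{Fg}_4\le(3/d)^{1/4}\norm F$. Every orthogonal projector $P$ of rank $m\ge1$ satisfies $\Pr(\norm{Pg}^2\ge m/(2d))\ge1/12$.
\end{lemma}
\begin{proof}
Each coordinate of $Fg$ has fourth moment at most $3\norm F^4/d^2$, which gives the first claim. The variable $\norm{Pg}^2$ has mean $m/d$ and variance $2d^{-2}\sum_{i\ne j}P_{ij}^2\le2(m/d)^2$. The Paley--Zygmund inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:infl}
We have $\Var\,\Lambda(\bS)\le4\max_jA_{jj}$. Moreover, for each $v>0$ there is a number $k(v)$, independent of $d$ and $A$, such that every $J\subseteq[d]$ is contained in a set $J'$ with
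\[
|J'|\le|J|+k(v),\qquad \Var\,\Lambda(\bS\setminus J')\le v.
\]
\end{lemma}
\begin{proof}
Let $u$ be a unit top eigenvector of $A_S$ and let $j\in S$. Testing with the vector obtained by setting $u_j$ to zero, and using $A\succeq0$, gives
\begin{equation}\label{eq:infl}
0\le\Lambda(S)-\Lambda(S\setminus j)\le2\Lambda(S)u_j^2.
\end{equation}
Since $A_S\succeq\Lambda(S)uu^\top$, we have $\Lambda(S)u_j^2\le A_{jj}$. The squared differences in \eqref{eq:infl} therefore sum to at most $4\max_jA_{jj}$. The first claim follows from the Efron--Stein inequality.

Now put $F(S)=\Lambda(S\setminus J)$ and $\partial_j(S)=F(S\cup j)-F(S\setminus j)\in[0,1]$. Let $a_j$ and $b_j$ be the $L^1$ and $L^2$ norms of $\partial_j(\bS)$. By \eqref{eq:infl}, $\sum_ja_j\le4$. The inequality of \citet{talagrand} states that, for an absolute constant $c_1$,
\[
\Var\,F(\bS)\le c_1\sum_{j:\,a_j>0}\frac{b_j^2}{1+\log(b_j/a_j)}.
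\]
Suppose that all $a_j\le\tau<1$. If $b_j\le a_j^{3/4}$, the $j$th term is at most $\sqrt\tau a_j$. Otherwise, since $b_j^2\le a_j$, it is at most $4a_j/\log(1/\tau)$. Thus $\Var\,F(\bS)\le v$ for a suitable $\tau=\tau(v)$.

If instead some $a_j>\tau$, add $j$ to $J$ and repeat. Each addition lowers $\E F(\bS)\in[0,1]$ by $a_j/2$, so there are at most $2/\tau$ additions.
\end{proof}

\section{Convergence analysis for Asyn-ProxSGD}

\subsection{Milestone lemmas}

The theorems rest on three lemmas, which are proved in Section~\ref{sec:mile}. We use $M$ and $q$ from \eqref{eq:q}.

An \emph{$r$-pair} consists of vectors $x,w\ge0$ such that $x_iw_i=0$ for all $i$ and $\norm{Mx-b-w}<r$. It is \emph{exact} if $Mx-b=w$, that is, if $x$ is a KKT point of $q$ on the orthant. An index $i$ is \emph{degenerate} if $x_i=w_i=0$. A \emph{face} of the pair is a set $S$ with
\[
\{i:x_i>0\}\subseteq S\subseteq\{i:w_i=0\}.
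\]
A pair with $j$ degenerate indices has $2^j$ faces. Let $\cN_r$ be the family of all faces of $r$-pairs, and $\cN_0$ the family of all faces of exact pairs. Let $\cD_r$ be the family of all faces of those $r$-pairs that have a degenerate index.

\begin{lemma}[Counting]\label{lem:count}
Let $b=\diag(s)b_0$, where $b_0$ is independent of $s$ and Gaussian with any mean and covariance $\beta^2I/d$. Put $Z=\exp\big(\frac32d\,(r/\beta)^{2/3}\big)$. For every $S\subseteq[d]$:
\begin{enumerate}
\item[(a)] $\Pr(S\in\cN_r)\le2^{-d}Z$;
\item[(b)] $\Pr(S\in\cD_r)\le2^{1-d}(Z-1)$;
\item[(c)] if $S$ is empty or $M_S$ is invertible, then $\Pr(S\in\cN_0\mid b_0)=2^{-d}$ almost surely.
\end{enumerate}
\end{lemma}

No condition number appears in these bounds. The lemma applies to the vector $b$ of Algorithm~\ref{alg}, because $\diag(s)b$ is independent of $s$.

Set $c_0=10^{-44}$. We call $(M,b)$ \emph{$(r,\gamma,\kappa)$-unstable} if both of the following hold:
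\begin{itemize}
\item every $r$-pair has at most $\ell:=c_0\gamma^{12}\kappa^8d$ degenerate indices;
\item for every $S\in\cN_r$, the matrix $M_S$ has at least $\kappa d$ eigenvalues that are at most $-\gamma$.
\end{itemize}

\begin{lemma}[Escape]\label{lem:escape}
For $\epsilon,\delta,r,\gamma,\kappa\in(0,1]$, choose
\begin{gather*}
R=\Big\lceil\frac{4\cdot10^4}{\gamma^2\kappa}\Big\rceil,\qquad
\omega=\frac{\kappa}{5000R},\qquad
\rho=\Big\lceil\frac{1000R}{\epsilon\delta r\omega}\Big\rceil^{-1},\qquad
\lambda=\frac{\rho^2}{40},\\
H=\frac R\lambda,\qquad
B=\max\Big\{1,\ T,\ \Big\lceil\frac{16H\sigma^2}{N\rho^2\lambda^2\delta}\Big\rceil\Big\},\qquad
\eta=\frac\lambda B.
\end{gather*}
Condition on any $A$ and $b$ such that $(M,b)$ is $(r,\gamma,\kappa)$-unstable and $\norm b\le\epsilon/8$. Then, with probability at least $1-2\delta$, Algorithm~\ref{alg} returns a vector of value at least $t-\epsilon$.
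\end{lemma}

With these parameters, every run uses at most $\rho^{-2}HB$ updates. This is at most $1+T+\sigma^2/N$ times a polynomial in the reciprocals of $\epsilon,\delta,r,\gamma,\kappa$.

\begin{lemma}[Stable regime]\label{lem:stable}
Let $\epsilon,\delta\in(0,1)$ and $t\in(\epsilon,1]$ satisfy $p(t-\epsilon)\le\delta$. Let $\bar b=\diag(s)\bar b_0$ for a fixed vector with $\norm{\bar b_0}\le1$. In time $\poly(d,1/\epsilon,1/\delta)$ and with probability at least $1-8\delta$, projected gradient descent with a random tilt minimizes $y^\top My-2\ip{\bar b,y}$ over $y\ge0$ to within $\epsilon$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:land}}

\begin{proof}
Call $A_0$ generic if $(A_0)_S$ and $(A_0)_{S\cup j}$ have no common eigenvalue whenever $S\ne\emptyset$ and $j\notin S$. Each failure of this condition is the vanishing of a resultant. The resultant is a nonzero polynomial: take $(A_0)_S$ diagonal with distinct entries and the additional column equal to all ones. Hence almost every $A_0$ is generic.

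Let $A_0$ be generic and let $u$ be a unit eigenvector of $(A_0)_S$. Then $u_j\ne0$ for $j\in S$, and $(A_0u)_j\ne0$ for $j\notin S$. In particular, all eigenvalues of $(A_0)_S$ are simple.

A feasible $x$ with support $S$ is a KKT point of \eqref{eq:nnpca} if and only if $x_S$ is an eigenvector of $A_S$ and $(Ax)_j\le0$ for $j\notin S$. Equivalently, $u=\diag(s)x$ is a unit eigenvector of $(A_0)_S$ and
\[
s_j=\operatorname{sign}(u_j)\quad(j\in S),\qquad s_j=-\operatorname{sign}\big((A_0u)_j\big)\quad(j\notin S).
\]
Each of the $2|S|$ unit eigenvectors therefore gives a KKT point for exactly one $s$. The expected number of KKT points is $2^{-d}\sum_S2|S|=d$.

A local maximum must correspond to the top eigenvalue of $A_S$, as one sees by varying $x$ within its support. Conversely, a KKT point with the top eigenvalue satisfies the second-order sufficient condition, because that eigenvalue is simple and complementarity is strict. Each nonempty $S$ thus contributes exactly two local maxima over all sign patterns, both of value $\Lambda(S)$. This gives the mean $2-2^{1-d}$ and the upper bound in \eqref{eq:sandwich}.

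For arbitrary $A_0$, comparison with a generic matrix at distance at most $\epsilon$ gives $\Pr(\OPT\ge t)\le2p(t-2\epsilon)$. Let $\epsilon\downarrow0$ and use left continuity.

For the lower bound, first suppose that $t$ is not an eigenvalue of any principal submatrix, and draw a centered Gaussian $b$. If $\OPT<t$, then $q$ is coercive on the orthant and has a minimizer. Its support $S$ belongs to $\cN_0$ and satisfies $M_S\succeq0$, so $\Lambda(S)<t$. Lemma~\ref{lem:count}(c) and a union bound give $\Pr(\OPT<t)\le1-p(t)$. Left continuity extends this to every $t>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We show that $\Pr(V\ge t_0-2\epsilon)\ge(1-7\delta)p(t_0)$ for every $t_0$ and $\delta<1/7$. Rescaling $\epsilon$ and $\delta$ then gives the first inequality, and Theorem~\ref{thm:land} gives the second. Set
\[
\gamma=\frac{\epsilon}{2d+2},\quad
\beta=\frac{\epsilon\sqrt\delta}{8},\quad
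r'=\beta\Big(\frac{\delta}{3d}\Big)^{3/2},\quad
\theta=\frac{r'}{2\sqrt d},\quad
r=\frac{\gamma\theta}{2},\quad \kappa=\frac1d.
\]
Use the parameters of Lemma~\ref{lem:escape}, with all multiples of $\gamma$ in $(0,1]$ as targets. At radius $r'$, Lemma~\ref{lem:count} has $Z=e^{\delta/2}\le1+\delta$.

\emph{Step 1: choosing a target.} We may assume $t_0>2\epsilon$ and $p(t_0)>0$, so that $p(t_0)\ge2^{-d}$. The interval $[t_0-\epsilon,t_0]$ contains $d+1$ consecutive multiples of $2\gamma$. The $d$ successive ratios of $p$ at these points have product at most $2^d$. Hence there is a target $t$ with
\[
[t-\gamma,t+\gamma]\subseteq[t_0-\epsilon,t_0],\qquad p(t-\gamma)\le2p(t+\gamma).
\]
Partition the subsets of $[d]$ into
\[
\cS_-=\{\Lambda<t-\gamma\},\quad \cS_0=\{t-\gamma\le\Lambda<t+\gamma\},\quad \cS_+=\{\Lambda\ge t+\gamma\},
\]
with proportions $p_-,p_0,p_+$. Then $p_0\le p_+$ and $p_+\ge p(t_0)$.

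\emph{Step 2: a good event.} Let $\mathcal E$ be the event that $\norm b\le\epsilon/8$ and
\[
\cN_0\cap\cS_-=\cN_{r'}\cap\cS_0=\cD_{r'}\cap\cS_+=\emptyset.
\]
By Markov's inequality, the norm bound holds with probability at least $1-\delta$, and it depends only on $b_0$. Given $b_0$, the first intersection is empty with probability at least $1-p_-$, by Lemma~\ref{lem:count}(c). Parts (a) and (b) control the other two intersections. Therefore
\[
\Pr(\mathcal E)\ge(1-\delta)(p_0+p_+)-(1+\delta)p_0-2\delta p_+\ge(1-5\delta)p_+.
\]

\emph{Step 3: instability on $\mathcal E$.} Let $(x,w)$ be an $r$-pair and put $S=\{i:w_i\le\theta\}$. Setting $w_S$ to zero gives an $r'$-pair with face $S$, because $r+\theta\sqrt d\le r'$. Thus $S\notin\cS_0$.

Suppose that $S\in\cS_-$, so that $M_S\succeq\gamma I$. Let $x'$ minimize $q$ over the non-negative vectors supported in $S$. The vector $x$ solves the same problem with $b$ replaced by $Mx-w$, which is within $r$ of $b$. Strong convexity gives $\norm{x'-x}\le r/\gamma$. For $i\notin S$, it follows that
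\[
(Mx'-b)_i\ge w_i-r-r/\gamma>0.
\]
So $x'$ is an exact KKT point on the whole orthant. Its support lies in $\cN_0\cap\cS_-$, a contradiction.

We conclude that $S\in\cS_+$, and hence $S\notin\cD_{r'}$. This forces $x_i>0$ for all $i\in S$. The original pair therefore has no degenerate index, and $S$ is its only face. Since $M_S$ has an eigenvalue at most $-\gamma$, the instance $(M,b)$ is $(r,\gamma,1/d)$-unstable.

Lemma~\ref{lem:escape} now gives $\Pr(V\ge t-\epsilon)\ge(1-2\delta)(1-5\delta)p(t_0)$, and $t-\epsilon\ge t_0-2\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:half}}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\epsilon'=\epsilon\delta/(2d)$, and put $a=\norm{A_0}$. Part (a) is vacuous if $a\le\epsilon'$. Otherwise, $\log p$ is nonincreasing on $(0,a]$ with values in $[-d,0]$, so
\[
\int_0^{a-\epsilon'}\log\frac{p(t)}{p(t+\epsilon')}\,dt\le\epsilon'd .
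\]
Outside a subset of $(0,a]$ of measure at most $\epsilon'd/\delta+\epsilon'\le\epsilon$, we therefore have $p(t+\epsilon')\ge e^{-\delta}p(t)$. For these $t$,
\[
\Pr(V\ge t)\ge(1-2\delta)p(t)\ge(\tfrac12-\delta)\Pr(\OPT\ge t),
\]
where we may assume $\delta<1/2$. Since $V\le\OPT$, this proves (a).

Integrating Theorem~\ref{thm:main} over $t$ gives $\E V\ge\E\Lambda(\bS)-\epsilon-\delta$. Integrating \eqref{eq:sandwich} gives
\[
\E\,\OPT-\E\Lambda(\bS)\le\int_0^1\min\{p(t),1-p(t)\}\,dt.
\]
The integral is the mean absolute deviation of $\Lambda(\bS)$ from a median, which is at most its standard deviation. Lemma~\ref{lem:infl} completes (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
Set $\gamma=\epsilon$, $\alpha=c_0\epsilon^{12}\kappa^8$, $\beta=\epsilon\sqrt\delta/8$ and $r=\beta(\alpha/9)^{3/2}$, so that $Z=e^{\alpha d/6}$. Use the parameters of Lemma~\ref{lem:escape}, with the multiples of $\epsilon$ as targets. Suppose that $\bar\nu(t_0)\ge2\kappa$. We may assume $t_0>3\epsilon$ and choose a target $t\in[t_0-2\epsilon,t_0-\epsilon]$.

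By interlacing, adding an element to $S$ changes $\nu_{t_0}(S)$ by at most one. The bounded differences inequality gives $\Pr(\nu_{t_0}(\bS)<\kappa d)\le e^{-2\kappa^2d}$. By Lemma~\ref{lem:count}(a), the probability that some $S\in\cN_r$ has $\nu_{t_0}(S)<\kappa d$ is at most $Ze^{-2\kappa^2d}\le e^{-\alpha d/2}$.

If some $r$-pair has more than $\alpha d$ degenerate indices, then $|\cN_r|>2^{\alpha d}$. Since $\E|\cN_r|\le Z$, this has probability at most $Z2^{-\alpha d}\le e^{-\alpha d/2}$.

Outside these two events, $(M,b)$ is $(r,\gamma,\kappa)$-unstable. Markov's inequality for $\norm b$ and Lemma~\ref{lem:escape} give
\[
\Pr(V\ge t_0-3\epsilon)\ge1-3\delta-2e^{-\alpha d/2}.
\]
None of $r,\gamma,\kappa$ depends on $d$. Rescaling $\epsilon$ and $\delta$ finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iid}}

\begin{proof}
We use two classical facts about sample covariance matrices with these entries and limiting aspect ratio $y>0$. The largest eigenvalue converges to $(1+\sqrt y)^2$ \citep{yin}. The empirical spectral distribution converges to a law whose density vanishes like a square root at that upper edge \citep{mp}.

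Divide the matrix by $L=2(1+\sqrt\phi)^2$. With probability tending to one, its norm is then at most one, and so $\sigma^2\le n$. Random sign flips do not change the law of the data. We may therefore condition on the data before flipping and apply our theorems.

Let $t_*=(1+\sqrt{\phi/2})^2$. Since $|\bS|/n\to\phi/2$, we have $L\Lambda(\bS)\to t_*$ in probability. For each fixed $\epsilon\in(0,1)$, it follows that $p((t_*+\epsilon)/L)\to0$ and $p((t_*-\epsilon)/L)\to1$ in probability. Theorem~\ref{thm:land} gives the limit of $\OPT$.

Also, $\bar\nu((t_*-\epsilon)/L)$ converges in probability to half the limiting spectral mass of $[t_*-\epsilon,t_*]$. This is at least $c'_\phi\epsilon^{3/2}$ for some $c'_\phi>0$. Apply Theorem~\ref{thm:free} with accuracy $\epsilon/L$ and $\kappa=c'_\phi\epsilon^{3/2}/4$, and rescale $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ptas}}

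\begin{proof}
We obtain error $11\epsilon$ with probability at least $1-10\delta$, which suffices.

For $J\subseteq[d]$, let $\mathcal A(J)$ consist of the vectors of $C$ supported in $J$ whose entries are multiples of $\epsilon/\sqrt{|J|}$, with $\mathcal A(\emptyset)=\{0\}$. If $|J|\le k$, this set has at most $(1+2\sqrt k/\epsilon)^k$ elements. Put $L=\lceil\epsilon^{-2}\rceil$ and $k_0=0$. With $k(\cdot)$ from Lemma~\ref{lem:infl}, define for $0\le i<L$
\[
\delta_i=\frac{\epsilon\delta}{L\,(1+2\sqrt{k_i}/\epsilon)^{k_i}},\qquad k_{i+1}=k_i+k(\epsilon^2\delta_i).
\]
These numbers depend only on $\epsilon$ and $\delta$.

\emph{The algorithm.} First run the procedure of Theorem~\ref{thm:main} with exact gradients and no delay. Then enumerate all $i<L$, all sets $J\subseteq J'$ with $|J'|\le k_L$, all $a\in\mathcal A(J)$, and all multiples $t$ of $\epsilon$ in $(\epsilon,1]$. For each choice, apply the procedure of Lemma~\ref{lem:stable}, with parameters $\epsilon$ and $\delta_i$, to
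\begin{equation}\label{eq:slice}
\min\{(a+y)^\top M(a+y):\ y\ge0,\ y_{J'}=0\}.
\end{equation}
Normalize each nonzero $a+y$ obtained, and return the best of all the candidates. The running time is polynomial in $d$.

\emph{The successful runs.} By Lemma~\ref{lem:infl}, there are sets $\emptyset=J_0\subseteq\dots\subseteq J_L$, depending only on $A_0$, such that $|J_i|\le k_i$ and $\Var\,\Lambda(\bS\setminus J_{i+1})\le\epsilon^2\delta_i$. Put $\mu=\E\Lambda(\bS\setminus J_1)$. Chebyshev's inequality and monotonicity give
\[
\Pr(\Lambda(\bS)\ge\mu-\epsilon)\ge1-\delta,\qquad
\Pr(\Lambda(\bS\setminus J_{i+1})\ge\mu+\epsilon)\le\delta_i.
\]
By the first bound and Theorem~\ref{thm:main}, $V\ge\mu-2\epsilon$ with probability at least $1-2\delta$.

Now fix $i$, a vector $a\in\mathcal A(J_i)$ and a target $t\ge\mu+2\epsilon$, and take $J'=J_{i+1}$. Up to a constant, the objective in \eqref{eq:slice} is $y^\top My-2\ip{Aa,y}$. Conditionally on the signs in $J'$, Lemma~\ref{lem:stable} applies to the remaining coordinates, by the second bound. If no coordinates remain, the problem is trivial. A union bound over $i,a,t$ shows that all these problems are solved to within $\epsilon$ with probability at least $1-8\delta$.

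\emph{The value returned.} Suppose that both events hold. If $\OPT\le\mu+9\epsilon$, then $V\ge\OPT-11\epsilon$. Otherwise choose a target $t\in[\OPT-7\epsilon,\OPT-6\epsilon]$, which satisfies $t\ge\mu+2\epsilon$.

Let $x^*$ be optimal. For some $i<L$, its restriction to $J_{i+1}\setminus J_i$ has norm at most $\epsilon$. Set these coordinates to zero and round $x^*_{J_i}$ down to $a\in\mathcal A(J_i)$. The resulting vector $\tilde x\in C$ is within $2\epsilon$ of $x^*$, so
\[
\tilde x^\top M\tilde x\le t-\OPT+4\epsilon\le-2\epsilon .
\]
The corresponding run therefore finds $y$ with $(a+y)^\top M(a+y)\le-\epsilon$. After normalization, this vector has value greater than $t\ge\OPT-7\epsilon$.
\end{proof}

\subsection{Proof of milestone lemmas}\label{sec:mile}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\Gamma$ be the matrix whose $i$th column is that of $tI-A_0$ for $i\in S$, and that of $-I$ for $i\notin S$. It does not depend on $s$. The substitution $y=\diag(s)(x+w)$ identifies the $r$-pairs having face $S$ with the points of the convex set
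\[
\Omega=\{y:\norm{\Gamma y-b_0}<r\}
\]
that lie in the closed orthant with signs $s$. Exact pairs correspond to $\Gamma y=b_0$. Under the hypothesis of (c), $\Gamma$ is invertible, and $\Gamma^{-1}b_0$ almost surely has no zero coordinate. This proves (c).

Let $X$ be the number of closed orthants that meet $\Omega$. By Lemma~\ref{lem:orthants}, $(X-1)_+$ is the number of nonempty sets $J$ such that $b_0$ is within $r$ of the span of the columns of $\Gamma$ outside $J$. That span has codimension at least $|J|$. The event thus forces a fixed $|J|$-dimensional projection of $b_0$ to have norm less than $r$.

A unit-variance Gaussian $Y$ with any mean satisfies $\E e^{-\mu Y^2/2}\le\mu^{-1/2}$ for $\mu>0$. With $\vartheta=r/\beta$, Markov's inequality bounds the probability of the event by $e^{\mu\vartheta^2d/2}\mu^{-|J|/2}$. Summing over $J\ne\emptyset$ and taking $\mu=\vartheta^{-4/3}$ gives
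\[
\E(X-1)_+\le e^{\mu\vartheta^2d/2}\big((1+\mu^{-1/2})^d-1\big)\le Z-1 .
\]
Since $\Pr(S\in\cN_r)=2^{-d}\E X$, we obtain (a). A degenerate pair corresponds to a point with a zero coordinate, which forces $X\ge2$. Hence $\Pr(S\in\cD_r)\le2^{-d}\E[X\mathbf 1_{X\ge2}]\le2^{1-d}(Z-1)$, which is (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Write $q_g(x)=q(x)-\rho\ip{g,x}$.

\emph{Step 1: a block approximates one projected gradient step.} Let $\zeta^k$ be $\tilde G^k$ minus its conditional mean, and set $\zeta^k=0$ after stopping. These are martingale differences with $\E\norm{\zeta^k}^2\le\sigma^2/N$. For a given block, let $\chi_i$ be the maximum of $|\eta\sum_{k\in J}\zeta_i^k|$ over all intervals $J$ of updates in that block. Doob's inequality, applied to each coordinate, gives
\[
\E\norm\chi^2\le16\eta^2B\sigma^2/N=16\lambda^2\sigma^2/(NB).
\]
By the choice of $B$, with probability at least $1-\delta$ we have $\norm\chi\le\lambda^2$ in all $\rho^{-2}H$ blocks. All pathwise estimates below are made on this event.

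Consider a block that starts at $y$, so that $\norm y<1/2$. The drift $\tilde G^k-\zeta^k+tx^k-b-\rho g$ has norm at most $3$. Apply Lemma~\ref{lem:lindley} to each coordinate, comparing with zero increments. By induction, all iterates of the block stay within $3\lambda+\lambda^2\le4\lambda$ of $y$, and the ball constraint is inactive.

Since $B\ge T$, every stale point used in the block lies in this block or the previous one, and so within $8\lambda$ of $y$. The drift is therefore within $12\lambda$ of $\nabla q_g(y)$. Apply Lemma~\ref{lem:lindley} again, now comparing with the constant increment $-\eta\nabla q_g(y)$. The block endpoints $y^0,y^1,\dots$ of an epoch then satisfy
\begin{equation}\label{eq:block}
y^{j+1}=(y^j-\lambda a^j)_++e^j=y^j-\lambda v^j+e^j,\qquad\norm{e^j}\le13\lambda^2,
\end{equation}
where $a^j=\nabla q_g(y^j)$ and $v^j=\min\{y^j/\lambda,a^j\}$.

An exact projected step lowers $q_g$ by at least $\lambda\norm{v^j}^2/2$, and $\norm{\nabla q_g}\le2$ on $C$. Consequently,
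\begin{align}
q(y^{j+1})-q(y^j)&\le-\tfrac\lambda2\norm{v^j}^2+\rho\lambda\norm{v^j}+39\lambda^2\notag\\
&\le-\tfrac\lambda4\norm{v^j}^2+2\lambda\rho^2.\label{eq:descent}
\end{align}
Call an epoch \emph{slow} if the algorithm does not stop in it and $\lambda\sum_{j<H}\norm{v^j}^2\le1600\rho^2R$. We will construct a set of tilts $g$, determined by $y^0$ and of probability at least $1/48$, for which the epoch is not slow.

\emph{Step 2: a slow epoch stays near an $r$-pair.} Define
\[
u=\min\{y^0,\nabla q(y^0)\},\quad \bar x=y^0-u,\quad\bar w=\nabla q(y^0)-u,\quad S=\{i:\bar w_i=0\}.
\]
These objects do not depend on $g$. The vectors $\bar x$ and $\bar w$ are non-negative and complementary, and $M\bar x-b-\bar w=(I-M)u$.

In a slow epoch, $\lambda\sum_j\norm{v^j}\le40\rho R$, and some $j$ has $\norm{v^j}\le40\rho$. By \eqref{eq:block}, every $y^j$ is within $41\rho R$ of $y^0$. Since $\norm{\min\{y^j,a^j\}}\le\norm{v^j}$, comparison at an index with small $v^j$ gives $\norm u\le41\rho+82\rho R\le123\rho R$. With $D=250\rho R$, we obtain for all $0\le j\le H$
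\begin{equation}\label{eq:near}
\norm{M\bar x-b-\bar w}\le D,\qquad\norm{y^j-\bar x}\le D,\qquad\norm{a^j-\bar w}\le D.
\end{equation}
Our parameters satisfy $3D/\omega<r$. So if $(\bar x,\bar w)$ is not an $r$-pair, the epoch cannot be slow, and we take the set of all tilts. From now on, assume that it is an $r$-pair.

\emph{Step 3: the projection acts on few uncertain coordinates.} Consider a slow epoch and put $w^j=a^j-v^j=(a^j-y^j/\lambda)_+$. By \eqref{eq:near}, $\norm{w^j_S}\le D$.

On $J=\{i\in S:w_i^j>0\}$ we have $y_i^j<\lambda a_i^j$, so $\norm{\bar x_J}\le2D$. Setting $\bar x_J$ to zero gives an $r$-pair in which all of $J$ is degenerate. Hence $w_S^j$ has at most $\ell$ nonzero entries.

Similarly, $\norm{y^j_{S^c}}\le D$. On $J'=\{i\notin S:a_i^j\le y_i^j/\omega\}$ we have $\norm{\bar w_{J'}}\le2D/\omega$. Setting $\bar w_{J'}$ to zero shows that $|J'|\le\ell$. For the remaining $i\notin S$, the inequality $\lambda\le\omega$ gives $y_i^j\le\omega v_i^j$. Thus $y^j_{S^c}$ is the sum of a vector of norm at most $D$ with at most $\ell$ nonzero entries, and a vector of norm at most $\omega\norm{v^j}$.

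\emph{Step 4: the tilt forces an escape.} Let $P$ be the projector onto the eigenspaces of $M_S$ with eigenvalues at most $-\gamma$. Its rank is at least $\kappa d$. Put $Q=(I-\lambda M_S)^{-1}P$ and $\psi_j=Q^jPg$, extended by zero outside $S$. The nonzero eigenvalues of $Q$ lie between $(1+\lambda)^{-1}$ and $(1+\lambda\gamma)^{-1}$.

With $\Delta^j=y^j-\bar x$, equation \eqref{eq:block} reads
\[
\Delta^{j+1}=(I-\lambda M)\Delta^j+\lambda(b-M\bar x+\rho g+w^j)+e^j .
\]
Also $Q(I-\lambda M)\Delta^j=P\Delta^j-\lambda QMy^j_{S^c}$. Taking the inner product with $\psi_{j+1}$ and telescoping gives
\begin{equation}\label{eq:tele}
\ip{\psi_H,\Delta^H}=\mathcal L(g)+\rho\lambda\sum_{j=1}^H\ip{\psi_j,g}
+\sum_{j=0}^{H-1}\ip{\psi_{j+1},\,\lambda w_S^j-\lambda My^j_{S^c}+e^j},
\end{equation}
where $\mathcal L(g)=\ip{\psi_0,\Delta^0}+\lambda\sum_{j=1}^H\ip{\psi_j,b-M\bar x}$ is linear in $g$. Define
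\[
W(g)=\lambda\sum_{j=1}^H\big(\norm{\psi_j}_4+\norm{M\psi_j}_4\big).
\]
Lemma~\ref{lem:rad} and the bound $\lambda\sum_{j\ge1}(1+\lambda\gamma)^{-j}\le1/\gamma$ give $\E W\le3d^{-1/4}/\gamma$. Call $g$ \emph{favorable} if
\[
\norm{Pg}^2\ge\kappa/2,\qquad W(g)\le72d^{-1/4}/\gamma,\qquad\mathcal L(g)\ge0 .
\]
The first two conditions hold together with probability at least $\frac1{12}-\frac1{24}$, and they are invariant under $g\mapsto-g$. So $g$ is favorable with probability at least $1/48$.

Suppose that $g$ is favorable and the epoch is slow. The second term on the right of \eqref{eq:tele} is at least
\[
\rho\norm{Pg}^2\big(1-(1+\lambda)^{-H}\big)\ge\rho\kappa/4.
\]
The left side is at most $De^{-\gamma R/2}$. If $z$ has at most $\ell$ nonzero entries, H\"older's inequality gives $|\ip{\psi,z}|\le\ell^{1/4}\norm\psi_4\norm z$. By Step 3, the last sum in \eqref{eq:tele} is therefore at most $D\ell^{1/4}W+\omega D+13\lambda R$ in absolute value. Dividing by $\rho$, we get
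\[
\frac\kappa4\le250Re^{-\gamma R/2}+\frac{18000R}{\gamma}\Big(\frac\ell d\Big)^{1/4}+250R\omega+\frac{13\lambda R}{\rho}.
\]
Each of the four terms is at most $\kappa/20$. For the first, use $e^{-x}\le2/x^2$. For the second, use $R\le5\cdot10^4/(\gamma^2\kappa)$ and $(\ell/d)^{1/4}=10^{-11}\gamma^3\kappa^2$. The last two follow from the choices of $\omega$ and $\lambda$. This is a contradiction.

\emph{Step 5: summing over epochs.} Let $F_m$ count the favorable tilts among the first $m$ epochs. Every tilt is counted as favorable after stopping, and also when $(\bar x,\bar w)$ is not an $r$-pair. Each tilt is favorable with conditional probability at least $1/48$, so $\exp(m/100-F_m)$ is a supermartingale. With probability at least $1-\delta$, therefore,
\[
F_m\ge m/100-\log(1/\delta)\qquad\text{for all }m.
\]
Intersect this event with that of Step 1. By \eqref{eq:descent}, after $m$ epochs without stopping,
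\[
q\le\rho^2R\,(2m-400F_m)\le\rho^2R\,\big(400\log(1/\delta)-2m\big).
\]
The next epoch can add at most $2\rho^2R$, and our parameters give $\rho^2R(2+400\log(1/\delta))\le\epsilon/16$. Thus $q\le\epsilon/16$ at every block endpoint.

Completing all $\rho^{-2}$ epochs without stopping would give $q\le\epsilon/16-2R<-1$, which is impossible on $C$. So the algorithm stops at a point $y$ with $\norm y\ge1/2$ and $q(y)\le\epsilon/16$. Its output $x=y/\norm y$ satisfies
\[
t-x^\top Ax=\frac{2q(y)+2\ip{b,y}}{\norm y^2}\le\frac\epsilon2+4\norm b\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Draw $b\sim\mathsf N(\bar b,\beta^2I/d)$ with $\beta=\epsilon^2\sqrt\delta/32$. Put $r=\beta(\delta/(3d))^{3/2}$, so that Lemma~\ref{lem:count} applies with $Z\le1+\delta$. Consider the following four events.
\begin{enumerate}
\item[(i)] $\norm{b-\bar b}\le\epsilon^2/32$. This fails with probability at most $\delta$.
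\item[(ii)] $\OPT<t-\epsilon$. By Theorem~\ref{thm:land}, this fails with probability at most $2\delta$.
\item[(iii)] $|\cN_r|\le1$. Under (ii), $q$ has a minimizer $y^*$ on the orthant, so $\Pr(|\cN_r|\ge1)\ge1-2\delta$. Since $\E|\cN_r|\le1+\delta$, this event fails with probability at most $3\delta$.
\item[(iv)] Every $S\in\cN_r$ has $\Lambda(S)<t-\epsilon$. This fails with probability at most $Z\delta\le2\delta$.
\end{enumerate}
Assume that all four hold, and let $\bar q$ be $q$ with $\bar b$ in place of $b$. On the orthant we have $y^\top My\ge\epsilon\norm y^2$. Hence $q\ge-2/\epsilon$, and the sets $\{q\le0\}$ and $\{\bar q\le0\}$ lie in the ball of radius $4/\epsilon$. On this ball, $|q-\bar q|\le\epsilon/8$.

Run $y^{k+1}=(y^k-\nabla q(y^k))_+$ from $y^0=0$. Each step lowers $q$ by at least $\frac12\norm{y^{k+1}-y^k}^2$. Within $O(1/(\epsilon r^2))$ steps, one step has length less than $r/2$. For that step, $y=y^{k+1}$ and $w=y^{k+1}-y^k+\nabla q(y^k)$ form an $r$-pair.

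By (iii), this pair shares its face $S$ with the exact pair at $y^*$. Thus $\norm{M_S(y-y^*)}<r$, and $M_S\succeq\epsilon I$ by (iv). It follows that
\[
q(y)-q(y^*)=\tfrac12(y-y^*)^\top M_S(y-y^*)\le\frac{r^2}{2\epsilon}\le\frac\epsilon4 .
\]
Therefore $\bar q(y)\le\min_{y'\ge0}\bar q(y')+\epsilon/2$. Multiplying by two proves the lemma.
\end{proof}

\end{document}
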